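# Reweighted GeoClip: A Factor-Two Algorithm and Hardness Bounds for the Clipping Geometry of DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware DP-SGD clips gradients to an ellipsoid and adds Gaussian noise of the same shape. GeoClip selects the ellipsoid by minimizing the noise subject to a Markov bound on the clipping probability. We determine how much can be gained by constraining the probability itself, when the gradient distribution is given explicitly and the center is fixed. In dimension $d$, every rule that computes the shape from finitely many moments can lose a factor arbitrarily close to $d$, which is no better than isotropic clipping. In contrast, we give a polynomial-time algorithm that applies GeoClip's formula to two reweighted covariances and flips a coin between them. It meets the clipping constraint with at most twice the optimal expected noise, up to an arbitrarily small additive term. Using the recent Unique Games Theorem, we show that beating the factor $2$ is NP-hard for batches of sufficiently large constant size, and that beating $9/8$ is NP-hard for batches of size one. Finally, a single ellipsoid that may exceed the clipping budget by a factor $1+\tau$ can be found with noise ratio $O(1/\tau)$. Under the Small-Set Expansion Hypothesis, this exponent of $\tau$ is optimal.

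## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) [1] limits each example's influence by clipping its gradient, and then hides that influence with noise. A larger clipping region distorts fewer gradients but requires more noise. The shape of the region therefore matters as well as its size.

Several methods adapt this region to the data. Quantile clipping [2] tunes the radius of a ball, and AdaClip [3] tunes an axis-aligned ellipsoid. GeoClip, due to Gilani, Tasnim, Sankar and Kosut [4], allows any ellipsoid. Its design goal is to add the least noise while rarely clipping. Its authors bound the clipping probability by Markov's inequality and solve the resulting convex problem, obtaining an ellipsoid shaped by the square root of the covariance. The same shape appears in private mean estimation [5, 6], and a later method also optimizes a second-moment surrogate [7]. These works leave open how far the surrogate is from the original goal, and whether an efficient algorithm can close the gap.

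The original goal is a problem of enclosing points with outliers. The closest work we know is by Gao, Shan, Srinivas and Vijayaraghavan [8], who measure an ellipsoid by its volume. Their algorithm leaves out a larger fraction of the points than requested, and its ratio depends on the condition number of the optimum. Building on [9], they also prove hardness under the Small-Set Expansion Hypothesis (SSEH). For privacy, the relevant size is the trace. Without outliers, minimizing the trace is a convex problem, which characterizes unbiased private mean estimation [10]. With outliers, we know of no earlier constant-factor algorithm that respects the clipping budget.

Our contributions are as follows.

1. We show that no shape computed from finitely many moments has a worst-case ratio below $d$, even with an optimally tuned threshold (Theorem 1).
2. Given the gradient distribution, we achieve ratio $2$, up to an arbitrarily small additive term, by randomizing between two ellipsoids (Theorem 2). The clipping budget is not relaxed, and no conditioning or tail assumption is needed.
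3. Using the Unique Games Theorem [11], we prove that $2$ is the exact polynomial-time threshold for batches of arbitrary size, unless P = NP. For batch size one, the threshold lies in $[9/8,2]$ (Theorem 3).
4. Under SSEH, we show that randomization is necessary. For a single ellipsoid with slack $1+\tau$ in the clipping budget, the best efficient ratio is $\tau^{-1+o(1)}$ as $\tau\to0$ (Theorem 4).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\preceq$ for the semidefinite order, and $e_i$ for the standard basis vectors. We use that $0\prec W\preceq W'$ implies $W^{1/2}\preceq W'^{1/2}$ and $W^{-1/2}\succeq W'^{-1/2}$.

## 2 General Framework

Fix a center $a$, and write $x=g-a$ for a centered gradient. Given an invertible matrix $M$, GeoClip releases
$$
\tilde g=a+\frac{x}{\max(1,\|Mx\|)}+M^{-1}N,\qquad N\sim\mathcal N(0,\sigma^2I).
$$
Set $C=(M^\top M)^{-1}$. The noise has energy $\sigma^2\operatorname{Tr}C$. The vector $x$ is unclipped exactly when $x^\top C^{-1}x\le1$, or equivalently $xx^\top\preceq C$. We then say that $C$ *covers* $x$.

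An instance consists of batches $X_1,\dots,X_n\subset\mathbb Q^d$, each containing at most $B$ centered gradients, and rational sampling probabilities $\pi_1,\dots,\pi_n$. The probability that clipping occurs in a step is
$$
p(C)=\sum_k\pi_k\,\mathbf 1[\,C\text{ fails to cover some }x\in X_k\,].
$$
For a rational budget $\gamma\in(0,1)$, define
$$
\mathrm{OPT}_1(\gamma)=\inf\{\operatorname{Tr}C:\ p(C)\le\gamma\},\qquad
\mathrm{OPT}(\gamma)=\inf\{\mathbb E\operatorname{Tr}C:\ \mathbb E\,p(C)\le\gamma\}.
$$
The first infimum is over $C\succ0$. The second is over finitely supported distributions of such matrices, so $\mathrm{OPT}\le\mathrm{OPT}_1$.

The analysis in [4] takes $B=1$. In its convergence proof, before Markov's inequality is applied, the transformation enters only through $\operatorname{Tr}C$ and $p(C)$, and it does so linearly. A random $C$ is therefore judged by the two expectations above. Drawing $C$ with public coins does not affect privacy.

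For a gradient with mean $a$ and covariance $\Sigma$, Theorem 2 of [4] selects $C=\gamma^{-1}\operatorname{Tr}(\Sigma^{1/2})\,\Sigma^{1/2}$. Our first result limits every rule of this kind.

**Theorem 1 (Moments do not suffice).** *Let $B=1$, and fix $d$, $K\ge2$, $\gamma$ and $\epsilon>0$. Consider any map from the moments of order at most $K$ to a matrix $C_0\succ0$. There is a finitely supported mean-zero distribution on which every random scalar multiple $C$ of $C_0$ with $\mathbb E\,p(C)\le\gamma$ satisfies*
$$
\mathbb E\operatorname{Tr}C\ge(d-\epsilon)\,\mathrm{OPT}(\gamma).
$$
*On every instance, random multiples of $I$ come arbitrarily close to $d\cdot\mathrm{OPT}(\gamma)$ or do better.*

The dependence on $d$ disappears once the covariance is suitably reweighted.

**Theorem 2 (Factor two).** *Given any instance, $\gamma$ and $\xi>0$, a deterministic algorithm running in time polynomial in the input length and $\log(1/\xi)$ outputs a distribution on at most two matrices such that*
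$$
\mathbb E\,p(C)\le\gamma,\qquad \mathbb E\operatorname{Tr}C\le2\,\mathrm{OPT}(\gamma)+\xi.
$$
*Up to rounding, each matrix is $W^{1/2}$ for some $W=\zeta^2I+\sum_xq_xxx^\top$ with $q_x\ge0$ and small $\zeta>0$. That is, $M=W^{-1/4}$.*

Appendices A and B contain the proofs.

**Remark 1.** Nonlinear maps and non-Gaussian noise do not substantially improve the benchmark. This follows from the Hammersley–Chapman–Robbins argument used in [10]. Let $B=1$, and let $\mathcal A$ be a randomized map into $\mathbb R^d$ with $\mathbb E\mathcal A(0)=0$ and $\chi^2(\mathcal A(x)\,\|\,\mathcal A(0))\le e^{1/\sigma^2}-1$ for all $x$. The map $x\mapsto\tilde g-a$ is one example. Whenever $\mathbb E\mathcal A(x)=x$, Cauchy–Schwarz gives $xx^\top\preceq(e^{1/\sigma^2}-1)\operatorname{Cov}\mathcal A(0)$. If $\mathcal A$ is unbiased on a set of probability $1-\gamma$, it follows that
$$
\mathbb E\|\mathcal A(0)\|^2\ge\frac{\mathrm{OPT}_1(\gamma)}{e^{1/\sigma^2}-1}\ge\left(\sigma^2-\tfrac12\right)\mathrm{OPT}(\gamma).
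$$

## 3 Algorithm Overview

The main subroutine processes the batches in a given order. Each gradient receives just enough weight to become covered.

> **Algorithm 1: Sweep**
>
> **Require:** batches in the order $X_1,\dots,X_n$, and $\zeta>0$
>
> 1. Set $W\gets\zeta^2I$ and $C_0\gets\zeta I$.
> 2. For $k=1,\dots,n$:
>    - For each $x\in X_k$, find the least $q\ge0$ with $x^\top(W+qxx^\top)^{-1/2}x\le1$, and set $W\gets W+qxx^\top$.
>    - Set $C_k\gets W^{1/2}$ and $y_k\gets\operatorname{Tr}C_k-\operatorname{Tr}C_{k-1}$.
> 3. Return $C_0,\dots,C_n$ and $y$.

**Prices as certificates.** The increment $y_k$ is a price for batch $k$. These prices give a lower bound on the trace of every competing ellipsoid, whichever batches it covers.

**Lemma 1.** *For every ordering, $y\ge0$ and $C_k$ covers $X_1,\dots,X_k$. Moreover, every $C\succ0$ satisfies*
$$
\sum_{k:\ C\text{ covers }X_k}y_k\le2\operatorname{Tr}C.
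$$

**Choosing the order.** Let $\mathcal W=\{w\in[0,1]^n:\langle\pi,w\rangle\ge1-\gamma\}$ be the set of admissible coverage probabilities. Given $w\in\mathcal W$, we sweep in decreasing order of $w_k$. A mixture of the resulting matrices meets the budget at cost $d\zeta+\langle y,w\rangle$. If this cost is too high, Lemma 1 shows that $y$ separates $w$ from the optimal coverage vector. The ellipsoid method therefore finds a good $w$.

**Sources of the technique.** The sweep is an online primal–dual procedure. Nikolov, Tang and Ullman [12] give a constant-competitive procedure of this type for a related factorization program. Lemma 1 uses the diminishing returns of $\operatorname{Tr}W^{1/2}$, which are known from [13, 14]. The outer loop follows submodular minimization by the ellipsoid method [15]; see [16] for approximately submodular objectives. Mixtures of two solutions are familiar from Lagrangian relaxation [17].

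## 4 Hardness Results

### 4.1 Randomized Transformations

A bipartite unique game has edges $e=(u,v)$ carrying permutations $\psi_e$ of $[R]$. A labeling $\ell$ satisfies $e$ if $\ell(v)=\psi_e(\ell(u))$. The game's value is the largest fraction of edges satisfied by a labeling.

The Unique Games Theorem [11], conjectured by Khot [18], states that for every $\nu>0$ there is an $R$ for which distinguishing value at least $1-\nu$ from value at most $\nu$ is NP-hard. We use this recent preprint as a black box. Without it, the next result is Unique Games hardness.

**Theorem 3 (Limits of efficient algorithms).** *Approximating $\mathrm{OPT}(\gamma)$ within a factor $\alpha$ is NP-hard in each of these settings:*

*(a) $\alpha<2$ and $\gamma$ are any fixed constants, and $B$ is a sufficiently large constant depending on them;*

*(b) $\alpha<9/8$, $B=1$, and $\gamma$ is part of the input.*

The proof is in Appendix C. For part (a), we build an instance with many gradient scales. An ellipsoid encoding a good labeling covers some batches at every scale. For any other ellipsoid, coverage in each local gadget has a sharp threshold across the scales, which doubles the cost in the limit.

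### 4.2 A Single Transformation

SSEH [19] asserts that for every $\eta>0$ there is $\delta>0$ making the following problem NP-hard: decide whether a graph has a set of measure $\delta$ with edge expansion at most $\eta$, or whether all such sets have expansion at least $1-\eta$.

**Theorem 4 (The cost of a fixed geometry).** *For every $\tau,\xi>0$, one can find in polynomial time a matrix with*
$$
p(C)\le(1+\tau)\gamma,\qquad\operatorname{Tr}C\le(1+1/\tau)\,(2\,\mathrm{OPT}(\gamma)+\xi).
$$
*Assume SSEH, and fix $\gamma$ and $\epsilon\in(0,1)$. For every sufficiently small constant $\tau$, it is NP-hard to find $C$ with $p(C)\le(1+\tau)\gamma$ and $\operatorname{Tr}C\le\tau^{-1+\epsilon}\,\mathrm{OPT}_1(\gamma)$, even when $B=1$.*

In particular, under SSEH, no constant ratio is efficiently achievable by a single ellipsoid that respects the budget. The proof is in Appendix D. All our hard instances are symmetric about the origin, so their center is the mean, as prescribed in [4].

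## 5 Conclusions

For the objective that motivates GeoClip, no moment-based shape has a better worst-case ratio than a ball. Reweighting the covariance and flipping one coin reduces that ratio from $d$ to $2$. For general batches, no polynomial-time method improves on $2$ unless P = NP.

**Limitations.** Like Theorem 2 of [4], our results concern choosing the geometry for a known distribution and a fixed center. Our algorithm is not itself private, so it would be run on public or proxy gradients. We do not show how to learn its weights from noisy releases. The batch size in Theorem 3(a) is very large, and the exact threshold for $B=1$ remains open. We study clipping probability, not test accuracy, and report no experiments.

**Broader impact.** These results may help direct work on private training toward improvements that are computationally attainable.

## A Proof of Theorem 1

Replacing $C$ by $(\operatorname{Tr}C)I\succeq C$ preserves coverage and multiplies the trace by $d$. This proves the last claim.

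For the lower bound, let $Z=\{-K,\dots,K\}^d$, and let $L_z$ be its Lagrange interpolation polynomials. Every polynomial $f$ of degree at most $K$ satisfies $f(x)=\sum_zL_z(x)f(z)$.

Fix $0<\eta<\min(\gamma,1-\gamma)$ and $r\in(0,1)$. For $i\in[d]$, let $P_i$ put mass $(1-\eta)/2$ on each of $\pm re_i$, and put mass
$$
\frac{\eta}{|Z|}+(1-\eta)\left(L_z(0)-\frac{L_z(re_i)+L_z(-re_i)}2\right)
$$
on each $z\in Z$. These masses are positive for small $r$. For every $f$ as above,
$$
\int f\,dP_i=(1-\eta)f(0)+\frac\eta{|Z|}\sum_zf(z).
$$
Thus the $P_i$ are mean-zero probability distributions with identical moments up to order $K$. They all receive the same shape $C_0$.

Choose $i$ with $(C_0)_{ii}\le\operatorname{Tr}C_0/d$. A multiple of $C_0$ that covers $re_i$ has trace at least $dr^2$. To meet the budget on $P_i$, such a multiple must be used with probability at least $(1-\gamma-\eta)/(1-\eta)$.

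On the other hand, use $r^2e_ie_i^\top$ with probability $(1-\gamma)/(1-\eta)$ and $0$ otherwise, adding an arbitrarily small multiple of $I$. This meets the budget, so $\mathrm{OPT}(\gamma)\le r^2(1-\gamma)/(1-\eta)$. The ratio is at least $d(1-\gamma-\eta)/(1-\gamma)$, which tends to $d$ as $\eta\to0$. ∎

## B Proof of Theorem 2

**Proof of Lemma 1.** List the vectors as $x_1,\dots,x_N$ in processing order. Let $q_j$ be the weight of $x_j$, let $W_j$ be the matrix after its update, and let $W_0=\zeta^2I$. The function
$$
h_j(s)=x_j^\top(W_{j-1}+sx_jx_j^\top)^{-1/2}x_j
$$
is continuous and nonincreasing. It is at most $1$ when $s\ge\|x_j\|^2$, because then $(sx_jx_j^\top)^{1/2}\succeq x_jx_j^\top$. Hence $q_j$ exists. Since $W_j^{1/2}$ increases with $j$, covered vectors stay covered.

Differentiating the trace and using $h_j>1$ on $[0,q_j)$ gives
$$
\delta_j:=\operatorname{Tr}W_j^{1/2}-\operatorname{Tr}W_{j-1}^{1/2}=\frac12\int_0^{q_j}h_j(s)\,ds\ge\frac{q_j}2.\tag{1}
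$$

Let $J$ index the vectors covered by $C$. Put $\delta(J)=\sum_{j\in J}\delta_j$ and $V=\sum_{j\in J}q_jx_jx_j^\top$. Deleting the terms outside $J$ from $W_{j-1}$ can only increase the integrand in (1). After this deletion, the increments for $j\in J$ telescope, so
$$
\delta(J)\le\operatorname{Tr}(\zeta^2I+V)^{1/2}-d\zeta\le\operatorname{Tr}V^{1/2}.
$$
Apply Cauchy–Schwarz to $C^{1/2}$ and $C^{-1/2}V^{1/2}$. Then use $x_j^\top C^{-1}x_j\le1$ and (1):
$$
\delta(J)^2\le\operatorname{Tr}C\cdot\operatorname{Tr}(C^{-1}V)\le\operatorname{Tr}C\sum_{j\in J}q_j\le2\operatorname{Tr}C\cdot\delta(J).\tag{2}
$$
Thus $\delta(J)\le2\operatorname{Tr}C$. Each $y_k$ is the sum of the $\delta_j$ in batch $k$, and the lemma follows. ∎

**Rounding a coverage vector.** Given $w\in\mathcal W$, reindex so that $w_1\ge\dots\ge w_n$, and run the sweep. Set $w_0=1$ and $w_{n+1}=0$. Choose $C_k$ with probability $w_k-w_{k+1}$, for $0\le k\le n$. Batch $k$ is covered with probability at least $w_k$. Therefore
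$$
\mathbb E\,p(C)\le\gamma,\qquad\mathbb E\operatorname{Tr}C=d\zeta+\langle y,w\rangle.\tag{3}
$$

**Finding the vector.** Take $\zeta<1$ and a feasible distribution of cost at most $\mathrm{OPT}(\gamma)+\zeta$. Let $w_k^*$ be the probability that it covers $X_k$, so $w^*\in\mathcal W$. Let $G\ge1$ bound the norms of all the vectors. Apply Lemma 1 to this distribution, and separately to $G^2I$. For every ordering,
$$
\langle y,w^*\rangle\le2\,\mathrm{OPT}(\gamma)+2\zeta,\qquad\sum_ky_k\le2dG^2.\tag{4}
$$

Run the central-cut ellipsoid method [15], starting from a ball containing $[0,1]^n$. At a center $w\notin\mathcal W$, cut using a violated constraint. At a center $w\in\mathcal W$, record the mixture (3) and keep the half-space $\{w':\langle y,w'\rangle\le\langle y,w\rangle\}$. If $y=0$, stop, since the mixture then costs only $d\zeta$.

The set $\mathcal K=(1-\zeta)w^*+\zeta[1-\gamma,1]^n$ lies in $\mathcal W$ and has volume $(\zeta\gamma)^n$. After $O(n^2\log(2n/(\zeta\gamma)))$ steps, the search ellipsoid has smaller volume. Some $w'\in\mathcal K$ has therefore been discarded, necessarily at a center $w\in\mathcal W$. At that center, (4) gives
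$$
\langle y,w\rangle<\langle y,w'\rangle\le2\,\mathrm{OPT}(\gamma)+2\zeta+2\zeta dG^2.
$$
For $\zeta\le\xi/(10dG^2)$, the cheapest recorded mixture costs at most $2\,\mathrm{OPT}(\gamma)+\xi/2$.

Finally, optimize the mixing probabilities over its matrices $C_0,\dots,C_n$. This linear program has two constraints besides nonnegativity, so it has an optimal solution supported on at most two matrices.

**Finite precision.** All matrices $W$ satisfy $W\succeq\zeta^2I$, so their square roots and inverse square roots can be approximated in time polynomial in the required number of bits. Find $q_j$ by bisection over multiples of $\zeta$, evaluating $h_j$ to accuracy $\zeta$ and comparing with $1+\zeta$. This gives $h_j(q_j)\le1+2\zeta$, and either $q_j=0$ or $h_j(q_j-\zeta)>1$.

Hence $q_j\le2\delta_j+\zeta$, and (2) yields $\delta(J)\le2\operatorname{Tr}C+N\zeta$. Multiplying the output matrices by $1+2\zeta$ and rounding them upward in the semidefinite order restores coverage. These errors, and those from rounding $y$, total at most $\zeta$ times a polynomial in $N,d,G$. Reducing $\zeta$ absorbs them into $\xi$. ∎

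## C Proof of Theorem 3

Every vector constructed here is a scalar multiple of a $\{0,\pm1\}$-vector. We allow these scalars to be square roots of rationals. Rounding them down with relative error $\eta$ changes $\mathrm{OPT}$ by a factor in $[(1-\eta)^2,1]$, so the gaps persist for rational inputs.

### C.1 A Sharp-Threshold Lemma

Let $F:2^{[R]}\to[0,1]$ be nondecreasing. Write $\mathbb E_s$ for expectation over a set $z$ containing each element independently with probability $s$. Define
$$
\partial_iF(z)=F(z\cup\{i\})-F(z\setminus\{i\}),\qquad I_i(s)=\mathbb E_s\partial_iF,\qquad\phi_i(F)=\int_0^1I_i(s)\,ds.
$$
The Shapley values $\phi_i(F)$ are nonnegative and linear in $F$. Since $\frac d{ds}\mathbb E_sF=\sum_iI_i(s)$, they sum to at most $1$.

The following lemma is a real-valued form of Kalai's sharp-threshold theorem [20]. Decoding labels by Shapley values was used in [21].

**Lemma 2.** *For all $m\ge3$ and $\theta>0$, there is $\kappa>0$, independent of $R$, with the following property. If $\max_i\phi_i(F)\le\kappa$, then every interval $[j/m,(j+1)/m]$ with $1\le j\le m-2$ contains an $s$ for which $\operatorname{Var}_sF\le\theta$.*

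*Proof.* Set $\kappa=L^{-2}$, and split the interval into $L$ equal pieces. On some piece, $\mathbb E_sF$ increases by at most $1/L$. By the mean value theorem, this piece contains an $s$ with $\sum_iI_i(s)\le m$.

Throughout the interval, both outcomes of each coordinate have probability at least $1/m$. Hence
$$
|I_i'|=\Big|\sum_{k\ne i}\big(\mathbb E[\partial_kF\mid i\in z]-\mathbb E[\partial_kF\mid i\notin z]\big)\Big|\le m\sum_kI_k.
$$
So $I_i$ varies by at most $m/L$ on the piece. Its average there is at most $\kappa mL=m/L$. Thus $I_i(s)\le2m/L$ for every $i$.

Expand $F$ in the orthonormal Fourier basis for bias $s$. Since $0\le\partial_iF\le1$,
$$
\sum_S|S|\hat F(S)^2=s(1-s)\sum_i\|\partial_iF\|_2^2\le m.
$$
Hypercontractivity [22, Chapter 10] gives $\|f^{\le D}\|_2^2\le(9m)^{D/2}\|f\|_{4/3}^2$, where $f^{\le D}$ is the part of $f$ of degree at most $D$. Apply this to each $\partial_iF$, using $\|\partial_iF\|_{4/3}^2\le I_i(s)^{3/2}$:
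$$
\operatorname{Var}_sF\le\frac mD+\sum_i\|(\partial_iF)^{\le D}\|_2^2\le\frac mD+(9m)^{D/2}\,m\sqrt{2m/L}.
$$
Choose $D$ large, and then $L$ large. ∎

### C.2 Proof of Part (a)

**Parameters.** Choose a large integer $m$, then a small rational $\eta>0$, and then an integer $t$ with $(1-\eta)^t\le\eta/2$. Take $\kappa$ from Lemma 2 with $\theta=(\eta/2t)^2$. Start from a unique game with $\nu=\eta\min(\kappa,1/t)$.

For $1\le j\le m-2$, set $\omega_j=2/((j+2)(j+3))$. Put $\Omega=\sum_j\omega_j$ and $J_m=\sum_jj\omega_j$. Then
$$
\sum_{j\ge j_0}\omega_j\le\frac2{j_0+2},\qquad\Omega=\frac23-\frac2{m+1},\qquad J_m=2\ln m+O(1).\tag{5}
$$

**Construction.** Let $\mu_v>0$ be the fraction of edges incident to the right vertex $v$, and put $\beta_v=\mu_vm^{-R}$. The coordinates are the pairs $(v,b)$ with $b\in[m]^R$.

For $1\le j\le m-1$ and $z\subseteq[R]$, define the cell
$$
Q_{j,z}=\{b\in[m]^R:\ b_i\le j\iff i\in z\}.
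$$
For fixed $j$, these cells partition $[m]^R$. The fraction $|Q_{j,z}|/m^R$ is the probability of $z$ under bias $j/m$.

Let $Y_v(z)$ consist of the following vectors. For every $j\in[m-1]$ and every $z'\supseteq z$, include all vectors supported on $\{v\}\times Q_{j,z'}$ whose entries there are
$$
\pm\sqrt{\frac{2\beta_v}{(j+1)|Q_{j,z'}|}}.
$$

Sample a batch in three steps.

1. Choose a left vertex $u$ proportionally to its degree, and $t$ independent uniform edges $e_r=(u,v_r)$ at $u$.
2. Independently, choose $j\in[m-2]$ with probability $\omega_j/\Omega$, and choose $z$ with bias $j/m$.
3. Output $\bigcup_{r=1}^tY_{v_r}(\psi_{e_r}(z))$.

Since $m,t,R$ are constants, the batches have constant size and the distribution can be listed in polynomial time. Set
$$
\gamma_0=1-(1-\eta)\frac{J_m}{m\Omega}.
$$

**Completeness.** Suppose a labeling $\ell$ satisfies a $1-\nu$ fraction of the edges. Let $C$ be diagonal, with entry $\beta_v/b_{\ell(v)}$ at $(v,b)$. Then $\operatorname{Tr}C=H_m/m$, where $H_m=\sum_{i=1}^m1/i$.

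If $\ell(v)\in z\subseteq z'$, the average of $b_{\ell(v)}$ over $Q_{j,z'}$ is $(j+1)/2$. Hence every $x\in Y_v(z)$ has $x^\top C^{-1}x=1$.

The sampled batch is therefore covered whenever its $t$ edges are satisfied and $\ell(u)\in z$. The first event has probability at least $1-t\nu\ge1-\eta$. Given the edges, the second has probability $J_m/(m\Omega)$. Thus
$$
\mathrm{OPT}(\gamma_0)\le H_m/m.\tag{6}
$$

**Soundness.** Suppose the game has value at most $\nu$, and fix any $C\succ0$. Let $F_v(z)$ indicate that $C$ covers $Y_v(z)$. This function is nondecreasing, because $Y_v(z)$ shrinks as $z$ grows. Define $F_u(z)=\mathbb E_eF_v(\psi_e(z))$, averaging over the edges $e=(u,v)$ at $u$. Then
$$
\Omega\,(1-p(C))=\mathbb E_u\sum_j\omega_j\,\mathbb E_{j/m}[F_u^t].\tag{7}
$$

*Step 1: coverage costs trace.* Suppose $F_v(z)=1$, and let $Q=\{v\}\times Q_{j,z}$. Average the inequality $x^\top C^{-1}x\le1$ over all signs on $Q$. Since $(C^{-1})_{ii}\ge1/C_{ii}$, this gives
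$$
\sum_{i\in Q}\frac1{C_{ii}}\le\frac{(j+1)|Q|}{2\beta_v}.
$$
By Cauchy–Schwarz, $\sum_{i\in Q}C_{ii}\ge2\beta_v|Q|/(j+1)$.

Let $T_v$ be the trace of block $v$ of $C$, divided by $\mu_v$. Let $T_u$ be the average of $T_v$ over the edges at $u$. Summing over the cells and then averaging yields
$$
T_u\ge\frac2{j+1}\,\mathbb E_{j/m}F_u\quad(1\le j\le m-1),\qquad\mathbb E_uT_u=\operatorname{Tr}C.\tag{8}
$$

*Step 2: few vertices have an influential label.* Call $u$ bad if $\phi_i(F_u)>\kappa$ for some $i$, and give it such a label. Label each $v$ at random, assigning each $i$ probability at least $\phi_i(F_v)$.

By linearity, $\phi_i(F_u)=\mathbb E_e\phi_{\psi_e(i)}(F_v)$. The expected fraction of satisfied edges is therefore at least $\kappa\Pr(u\text{ is bad})$. Consequently $\Pr(u\text{ is bad})\le\nu/\kappa\le\eta$.

*Step 3: the other vertices have sharp thresholds.* Suppose $u$ is not bad. Let $j_0\in[m-2]$ be the least index with $\mathbb E_{j_0/m}[F_u^t]>\eta$, if one exists. Take $s\in[j_0/m,(j_0+1)/m]$ from Lemma 2. By monotonicity, and because $y\mapsto y^t$ is $t$-Lipschitz on $[0,1]$,
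$$
\eta<\mathbb E_s[F_u^t]\le(\mathbb E_sF_u)^t+\eta/2.
$$
The choice of $t$ gives $\mathbb E_{(j_0+1)/m}F_u\ge\mathbb E_sF_u>1-\eta$. By (8), $T_u\ge2(1-\eta)/(j_0+2)$. Now (5) gives
$$
\sum_j\omega_j\,\mathbb E_{j/m}[F_u^t]\le\eta\Omega+\frac{T_u}{1-\eta}.
$$
This also holds if no $j_0$ exists.

Substitute into (7), bounding the contribution of each bad vertex by $\Omega$:
$$
\Omega\,(1-p(C))\le2\eta\Omega+\frac{\operatorname{Tr}C}{1-\eta}.
$$
This holds for every $C$, so it holds in expectation for every mixture. Hence
$$
\mathrm{OPT}(\gamma_0)\ge(1-\eta)\left((1-\eta)\frac{J_m}m-2\eta\Omega\right).\tag{9}
$$

**The gap.** As $\eta\to0$, the ratio of (9) to (6) tends to $J_m/H_m$. This tends to $2$ as $m\to\infty$.

For large $m$, we also have $\gamma_0>\gamma$. Replace the sampled batch by $\{0\}$ with probability $1-\gamma/\gamma_0$. This multiplies every $p(C)$ by $\gamma/\gamma_0$, transferring the gap to the prescribed budget $\gamma$. ∎

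### C.3 Proof of Part (b)

By [23] and the Unique Games Theorem, the following is NP-hard for every $\eta>0$: distinguish $N$-vertex graphs with vertex cover number $\mathrm{vc}\le(1/2+\eta)N$ from those with $\mathrm{vc}\ge(1-\eta)N$. Vertex weights in [23] are removed by duplicating vertices.

Work in $\mathbb R^N$ with the following weighted vectors:

- For each vertex $v$, take $e_v$ with weight $1$ and $\sqrt3e_v$ with weight $3/2$.
- For each edge $uv$, take $\frac{\sqrt3}2(e_u+e_v)$ and $\frac{\sqrt3}2(e_u-e_v)$, each with weight $1/2$.

Let $\Lambda$ be the total weight. Sample a vector proportionally to its weight and give it a random sign. Put $k=\lfloor(1/2+\eta)N\rfloor$ and $\gamma=3(N-k)/(2\Lambda)$.

Given a vertex cover of size $k$, take $C$ diagonal, with entries $3$ on the cover and $1$ elsewhere. Only the vectors $\pm\sqrt3e_v$ outside the cover are clipped. Hence $\mathrm{OPT}(\gamma)\le N+2k$.

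Conversely, fix $C\succ0$ and let $S=\{v:C_{vv}\ge3/2\}$. Charge each vertex $C_{vv}$ plus the weight of its clipped vectors. A covered vector $x$ satisfies $x_v^2\le C_{vv}$. So the charge is at least $3$ on $S$, and at least $5/2$ elsewhere.

If an edge $uv$ misses $S$, the average of $x^\top C^{-1}x$ over its two vectors is at least $\frac34(1/C_{uu}+1/C_{vv})>1$. One of them is therefore clipped. Since $\mathrm{vc}$ is at most $|S|$ plus the number of edges missing $S$,
$$
\operatorname{Tr}C+\Lambda p(C)\ge\tfrac52N+\tfrac12\mathrm{vc}.
$$
When $\mathrm{vc}\ge(1-\eta)N$, taking expectations gives $\mathrm{OPT}(\gamma)\ge(3-\eta/2)N-\frac32(N-k)$. As $\eta\to0$ and $N\to\infty$, the ratio of the two bounds tends to $(9/4)/2=9/8$. ∎

## D Proof of Theorem 4

**Upper bound.** Take the mixture from Theorem 2. By Markov's inequality, matrices with $p(C)\le(1+\tau)\gamma$ carry probability at least $\tau/(1+\tau)$. The cheapest of them has trace at most $(1+1/\tau)\,\mathbb E\operatorname{Tr}C$.

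**The starting problem.** For a weighted graph, let $P$ be its random-walk operator and $\mu$ its stationary measure. Let $e(S)$ be the probability that one stationary step has both endpoints in $S$.

We use Theorem 3.5 of [24] with its noise parameter fixed to a small constant. Gaussian sets of measure $u$ have noise stability at most $u^{2/(1+\varrho)}$ at correlation $\varrho$, by hypercontractivity. That theorem therefore implies the following.

Under SSEH, there is $c>0$ such that, for every integer $q\ge2$ and every $\eta>0$, it is NP-hard to distinguish:

- **Yes:** some $S$ has $\mu(S)=1/q$ and $e(S)\ge\mu(S)/2$.
- **No:** every $S$ has $e(S)\le\mu(S)^{1+c}+\eta$.

**Construction.** We use the standard device of amplification by random walks. Fix an even $k\ge8/(c\epsilon)$, and set
$$
q=\lfloor2^{-k-1}/\tau\rfloor,\qquad h=2^{-k}/q,\qquad\rho=q^{-\epsilon/2}.
$$
Choose $\eta>0$ with $(k+1)\eta\rho^{-c}\le q^{-2}$, and choose rationals $s_v$ with $\mu(v)\le s_v^2\le2\mu(v)$.

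Sample a stationary walk of $k$ steps. Output $\pm\sum_vs_ve_v$, where the sum is over the distinct visited vertices and the overall sign is random. This distribution has polynomial size.

**Completeness.** Let $P_S$ be the restriction of $P$ to $S$. It is self-adjoint in $L^2(\mu)$. Since $k$ is even, Jensen's inequality for its spectral measure shows that the walk stays in $S$ with probability
$$
\langle\mathbf 1_S,P_S^k\mathbf 1_S\rangle_\mu\ge\mu(S)\left(\frac{e(S)}{\mu(S)}\right)^k\ge h.
$$
Take $C$ diagonal, with entries $(k+1)s_v^2$ on $S$ and tiny positive entries elsewhere. It covers the vectors of all these walks. Hence $\mathrm{OPT}_1(1-h)\le2(k+1)/q$.

**Soundness.** Suppose $\operatorname{Tr}C\le\rho$, and let $T=\{v:C_{vv}\ge\mu(v)\}$. Then $\mu(T)\le\rho$. Any walk whose vector is covered stays in $T$.

Repeatedly remove from $T$ a vertex whose transition probability into the current set is at most $2\rho^c$. Let $T_0$ be the remaining set and $T_1$ the removed set. Then
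$$
2\rho^c\mu(T_0)\le e(T_0)\le\rho^c\mu(T_0)+\eta,
$$
so $\mu(T_0)\le\eta\rho^{-c}$. The walk visits $T_0$ with probability at most $q^{-2}$.

On $T_1$, set $L(u,v)=P(u,v)$ if $v$ was removed no earlier than $u$, and $L(u,v)=0$ otherwise. Its row sums are at most $2\rho^c$. Cauchy–Schwarz and stationarity give
$$
\|Lf\|_\mu^2\le2\rho^c\sum_{u,v}\mu(u)P(u,v)f(v)^2\le2\rho^c\|f\|_\mu^2.
$$
By reversibility, $0\le P_{T_1}\le L+L^*$ entrywise. Thus $\|P_{T_1}\|\le\sqrt{8\rho^c}$, and
$$
1-p(C)\le(8\rho^c)^{k/2}+q^{-2}\le(8^{k/2}+1)q^{-2}<h/2
$$
for sufficiently small $\tau$.

Since $\tau\le h/2$, we obtain $p(C)>1-h/2\ge(1+\tau)(1-h)$. Therefore $\mathrm{OPT}_1((1+\tau)(1-h))\ge\rho$.

The ratio between the two cases is at least $q^{1-\epsilon/2}/(2(k+1))$, which exceeds $\tau^{-1+\epsilon}$ for small $\tau$. Adding mass at the origin, as in Appendix C.2, changes the budget from $1-h$ to $\gamma$ and preserves the relative slack. ∎
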